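# Coherent risk estimation from sample moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coherent risk estimator is a monotone, cash additive, positively homogeneous and subadditive function of a P&L sample. Many parametric estimators are functions of a few sample averages, and we ask how many averages coherence requires. We first show that a coherent estimator built from $k$ averages of smooth functions depends only on the first $k$ sample moments. For i.i.d. samples of size $n$ with values in $[-1,1]$, the minimax error of such estimators for expected shortfall at a fixed level has exact order $\min\{1,\,n^{-1/2}+(n/k^3)^{1/2}\}$. For bounded positions, all of them converge to the expected loss if $k/n^{1/3}\to0$, whereas every law-invariant coherent risk measure can be estimated consistently if $k/n^{1/3}\to\infty$. If either monotonicity or subadditivity is dropped, the term $(n/k^3)^{1/2}$ in the upper bound can be replaced by $1/k$.

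## 1. Introduction

Capital reserves are computed from finite samples of profit and loss (P&L), so their economic properties are those of the estimator in use. Aichele, Cialenco, Jelito and Pitera (2025) therefore impose the axioms of Artzner et al. (1999) on the estimator itself. They represent the resulting *coherent risk estimators* (CREs) as suprema of weighted averages of the sample. They also show that the Gaussian plug-in estimator of expected shortfall (ES) is not monotone, and argue that most parametric methods are structurally incompatible with coherence.

The representation alone does not settle this question, because a supremum of linear maps can be a function of a few summary statistics. We study estimators that see a sample of size $n$ only through $k$ sample averages. This covers moment matching, Cornish–Fisher formulas and maximum likelihood in exponential families. The averaged functions, their number and the final formula may all depend on $n$.

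Our main contribution is the exact order of accuracy that coherence allows in this class. If the averaged functions are smooth on some interval, a coherent estimator must belong to the class $\mathcal C_{n,k}$ of CREs that depend only on the first $k$ sample moments (Theorem 3.3). For fixed $\alpha\in(0,1)$, all $1\le k\le n$ and an i.i.d. sample $\mathbf X_n$ from $X$, we prove

$$
\inf_{\hat\rho\in\mathcal C_{n,k}}\ \sup_{|X|\le1}\ \mathbb E\big|\hat\rho(\mathbf X_n)-\mathrm{ES}_\alpha(X)\big|\ \asymp_\alpha\ \min\Big\{1,\ \frac1{\sqrt n}+\sqrt{\frac n{k^3}}\Big\};
\tag{1.1}
$$

see Theorem 6.2. The root-$n$ rate thus requires order $n^{2/3}$ moments. Consistency for ES on bounded positions is possible exactly when $k/n^{1/3}\to\infty$ (Theorem 6.3).

The lower bound turns the incompatibility observed by Aichele et al. into a theorem for this class, valid even for polynomially many averages. The matching construction shows where the incompatibility ends. The obstruction needs both monotonicity and subadditivity: without either one, the error $O(n^{-1/2}+1/k)$ is attainable (Proposition 5.3).

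Three lines of earlier work are relevant.

(A) The closest results are Example 3.7 of Aichele et al. (2025) and the finding of Martin and Zhang (2019) that maximum likelihood estimators of ES have non-monotone influence functions. Both concern particular estimators. Kania (2026) studies compatibility of CREs across sample sizes and uniform estimability, and Aichele et al. (2026) study overlapping samples. To our knowledge, the number of statistics that a CRE needs has not been studied.

(B) At the population level, the conflict between moment criteria and monotonicity goes back to Borch (1969). Cristi et al. (2026) show that even all moments of an unbounded law need not determine its quantiles. On a bounded interval, however, $k$ moments determine a law up to $O(1/k)$ in Wasserstein distance (Kong and Valiant, 2017). So the cube-root threshold does not come from a lack of information in the moments.

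(C) Non-trivial members of $\mathcal C_{n,k}$ are implicit in the theory of hyperbolic polynomials (Gårding, 1959; Renegar, 2006). One example is minus the smallest zero of the $(n-k)$th derivative of $\prod_i(t-x_i)$. Our construction uses the leading coefficients of the same polynomial in a different way. It also borrows the Jackson kernel, a connectedness theorem for power sums, and the homogenized optimized certainty equivalent (Ben-Tal and Teboulle, 2007; Ahmadi-Javid, 2012).

Section 2 collects notation and known facts, and Section 3 reduces averages to moments. Section 4 proves the lower bounds and Section 5 gives the construction. Section 6 treats i.i.d. samples, and Section 7 concludes.

## 2. Preliminaries

For $x\in\mathbb R^n$ and a function $f$, write $\overline{f(x)}:=\frac1n\sum_i f(x_i)$. The sample mean is $\bar x$, and we set
$$
\hat\sigma(x)^2:=\overline{(x-\bar x)^2},\qquad w(x):=\max_i x_i-\min_i x_i .
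$$
The empirical distribution function of $x$ is $F_x$. The unit vectors are $e_i$, the probability simplex is $\mathcal M_n$, and $t_\pm:=\max(\pm t,0)$. The letters $c,C$ denote positive absolute constants, and $c_\alpha,C_\alpha$ depend only on $\alpha$. Random variables are defined on a standard atomless probability space.

A map $\hat\rho:\mathbb R^n\to\mathbb R$ is a CRE if, for all $x,y\in\mathbb R^n$, $m\in\mathbb R$ and $\lambda\ge0$,

- (E1) $x\ge y$ implies $\hat\rho(x)\le\hat\rho(y)$;
- (E2) $\hat\rho(x+m)=\hat\rho(x)-m$;
- (E3) $\hat\rho(\lambda x)=\lambda\hat\rho(x)$;
- (E4) $\hat\rho(x+y)\le\hat\rho(x)+\hat\rho(y)$.

It is *law-invariant* if it is invariant under permutations. Every CRE is convex and continuous. Under (E3) and (E4), property (E1) is equivalent to $\hat\rho(e_i)\le0$ for all $i$.

We call $a\in\mathbb R^n$ a *weight vector at $x$* if $-\langle a,v\rangle\le\hat\rho(v)$ for all $v$, with equality at $v=x$. Equivalently, $-a$ is a subgradient at $x$. Weight vectors exist and lie in $\mathcal M_n$; cf. Aichele et al. (2025, Theorem 4.1).

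Suppose that $\hat\rho$ is law-invariant. Taking for $v$ a transposition of $x$ shows that $x_i<x_j$ implies $a_i\ge a_j$. By averaging over the permutations that fix $x$, we can choose $a$ constant on ties. Chebyshev's sum inequality and $a\in\mathcal M_n$ give
$$
0\le\hat\rho(x)+\bar x\le w(x).
\tag{2.1}
$$

For $\alpha\in(0,1]$, let $\mathrm{ES}_\alpha(F):=-\alpha^{-1}\int_0^\alpha F^{-1}(u)\,du$. Then
$$
|\mathrm{ES}_\alpha(F)-\mathrm{ES}_\alpha(G)|\le\alpha^{-1}\textstyle\int_{\mathbb R}|F-G| .
\tag{2.2}
$$
The empirical estimator $\widehat{\mathrm{ES}}_\alpha(x):=\mathrm{ES}_\alpha(F_x)$ is a law-invariant CRE. It satisfies
$$
\widehat{\mathrm{ES}}_\alpha(x)=\max\Big\{-\langle b,x\rangle:\ b\in\mathcal M_n,\ b_i\le\tfrac1{\alpha n}\Big\}=\min_{t\in\mathbb R}\Big\{t+\tfrac1\alpha\overline{(x+t)_-}\Big\},
\tag{2.3}
$$
and the minimum is attained with $-t\in[\min x,\max x]$; see Rockafellar and Uryasev (2002).

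We use the classical inequalities of Markov, Bernstein and Chebyshev (Borwein and Erdélyi, 1995, Chapter 5). If a real polynomial $q$ of degree at most $d$ satisfies $|q|\le M$ on $[A,B]$, then
$$
|q'(t)|\le\min\Big\{\frac{2d^2M}{B-A},\ \frac{dM}{\sqrt{(t-A)(B-t)}}\Big\},\qquad t\in[A,B],
\tag{2.4}
$$
$$
|q(A-s)|\le M\cosh\big(2d\sqrt{s/(B-A)}\big),\qquad s\ge0 .
\tag{2.5}
$$
If $[A,B]=[0,1]$, then also
$$
|q(y)|\le M(1+2|1-2y|)^d,\qquad y\in\mathbb C .
\tag{2.6}
$$

For $1\le k\le n$, put $p(x):=\big(\sum_i x_i^j\big)_{j=1}^k$. We call the level sets of $p$ *moment classes*. If $y$ has $k$ distinct coordinates, the Jacobian of $p$ in these coordinates is a non-zero multiple of a Vandermonde determinant. Hence $p$ has a smooth right inverse $\psi$ near $p(y)$ with $\psi(p(y))=y$.

The following fact is due to Arnold (1986), Givental (1987) and Kostov (1989); see also Basu and Riener (2022, Section 1.2.4).

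**Theorem 2.1 (Sorted moment classes are connected).** *The intersection of a non-empty moment class with $\{x_1\le\dots\le x_n\}$ is contractible, and in particular connected.*

## 3. Coherent estimators based on sample averages

**Definition 3.1 (Moment-based CRE).** For $1\le k\le n$, let $\mathcal C_{n,k}$ be the set of CREs on $\mathbb R^n$ that are constant on moment classes.

These estimators are law-invariant. The classes increase with $k$, from $\mathcal C_{n,1}=\{x\mapsto-\bar x\}$ to the set $\mathcal C_{n,n}$ of all law-invariant CREs.

**Example 3.2 (Two moments).** By (E2) and (E3), a member of $\mathcal C_{n,2}$ has the form $-\bar x+\kappa\hat\sigma(x)$. Property (E4) means $\kappa\ge0$, and $\hat\rho(e_1)\le0$ means $\kappa\le(n-1)^{-1/2}$. For $n=250$ this gives $\kappa<0.064$, whereas Gaussian ES at level $2.5\%$ calls for $\kappa\approx2.34$. □

Nothing is gained by averaging smooth functions other than powers. This is an analogue, for estimators, of the rigidity of exponential families under changes of location and scale (Dynkin, 1951; Ferguson, 1962).

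**Theorem 3.3 (Sample averages reduce to moments).** *Let $1\le k\le n$, let $I$ be a non-empty open interval, and let $f_1,\dots,f_k\in C^k(I)$. Suppose that a CRE satisfies*
$$
\hat\rho(x)=G\big(\overline{f_1(x)},\dots,\overline{f_k(x)}\big),\qquad x\in I^n,
$$
*for an arbitrary function $G$. Then $\hat\rho\in\mathcal C_{n,k}$.*

*Proof.* By (E2) and (E3), $\hat\rho$ is law-invariant on all of $\mathbb R^n$. Shrink $I$ so that the dimension of $\operatorname{span}(f_1',\dots,f_k')$ is as small as possible. By (E2), this dimension is positive. After discarding redundant functions and decreasing $k$, we may assume that the $f_j'$ are linearly independent on every subinterval.

Functions whose Wronskian vanishes identically are dependent on some subinterval. Hence the matrix $(f_j^{(i)}(b))_{i,j=1}^k$ is invertible at some $b\in I$. After an invertible affine change of $(f_1,\dots,f_k)$, we have $f_j(b+t)=t^j+o(|t|^k)$. Define
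$$
p^s(x):=\Big(s^{-j}\sum_i f_j(b+sx_i)\Big)_{j=1}^k .
$$
Then $p^s\to p$ uniformly on bounded sets as $s\downarrow0$. On a fixed bounded set and for small $s$, the equality $p^s(x)=p^s(y)$ implies $\hat\rho(b+sx)=\hat\rho(b+sy)$, and so $\hat\rho(x)=\hat\rho(y)$.

Let $p(x)=p(y)$, where $y$ has at least $k$ distinct coordinates, and let $\psi$ be the right inverse from Section 2. On a small closed ball around $p(y)$, the continuous maps $u\mapsto u-p^s(\psi(u))+p^s(x)$ converge uniformly to the constant $p(y)$. By Brouwer's theorem they have fixed points $u_s\to p(y)$. Thus $p^s(x)=p^s(\psi(u_s))$, and
$$
\hat\rho(x)=\hat\rho(\psi(u_s))\to\hat\rho(y).
$$

It remains to consider a moment class all of whose vectors have fewer than $k$ distinct coordinates. Fix a pattern of ties with $r<k$ distinct values. The first $r$ power sums have a non-zero Jacobian in these values, so the vectors of the class with this pattern are isolated from one another. The class is therefore countable. By Theorem 2.1 it contains only one sorted vector, and law-invariance completes the proof. □

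## 4. Lower bounds for moment-based CREs

The weights of a moment-based CRE are given by a polynomial. By adding only $k+1$ scenarios, we can force this polynomial to be small on an interval of any length.

**Lemma 4.1 (Polynomial weights).** *Let $\hat\rho\in\mathcal C_{n,k}$, $m:=k+1<n$ and $A<B$. Let $y\in\mathbb R^{n-m}$ have $\nu\ge1$ coordinates that are at most $A$. Then there are $u\in[A,B]^m$ and a polynomial $P$ of degree less than $k$ such that $(P(z_i))_{i=1}^n$ is a weight vector at $z:=(y,u)$, and*
$$
0\le P(t)\le1/\nu,\qquad t\in[A,B].
$$

*Proof.* For $\theta\in\mathbb R$, put $z(\theta):=(y,u(\theta))$, where
$$
u_j(\theta):=\frac{A+B}2+\frac{B-A}2\cos\Big(\theta+\frac{2\pi j}m\Big),\qquad j=1,\dots,m .
$$
The average of a trigonometric polynomial of degree less than $m$ over $m$ equally spaced points is its constant term. Hence all $z(\theta)$ lie in one moment class.

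Fix $\theta_0\notin\frac\pi m\mathbb Z$, so that the $u_j(\theta_0)$ are distinct. Let $\psi$ be a local right inverse of $p$ at $z:=z(\theta_0)$, and let $a$ be a weight vector at $z$. For any $\theta$ and all $v$ near $z(\theta)$,
$$
\hat\rho(v)=\hat\rho(\psi(p(v)))\ge-\langle a,\psi(p(v))\rangle,
$$
with equality at $v=z(\theta)$. The gradient of a smooth local minorant at a point where it touches a convex function is a subgradient. Let $(\gamma_j)$ be the gradient of $\langle a,\psi(\cdot)\rangle$ at $p(z)$, and put $P(t):=\sum_{j=1}^k j\gamma_jt^{j-1}$. By the chain rule, $(P(z_i(\theta)))_i$ is a weight vector at $z(\theta)$ for every $\theta$.

Each $t\in[A,B]$ equals $u_m(\theta)$ for some $\theta$. So $P(t)\ge0$, and $P(t)\le P(y_i)$ for the $\nu$ indices with $y_i\le A$. These $\nu$ weights sum to at most one. □

The first consequence extends Example 3.2 to any number of moments.

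**Theorem 4.2 (Bound on the risk loading).** *For all $1\le k\le n$, $\hat\rho\in\mathcal C_{n,k}$ and $x\in\mathbb R^n$,*
$$
0\le\hat\rho(x)+\bar x\le8\sqrt{\frac{k^3}n}\,\hat\sigma(x)+24\,\frac{k^3}n\,w(x).
$$

*Proof.* Write $\hat\sigma=\hat\sigma(x)$ and $w=w(x)$. By (2.1), we may assume that $k<n/4$ and $w>0$. Let $x$ be sorted, and put
$$
m:=k+1\le2k,\qquad \nu:=n-m\ge n/2,\qquad y:=(x_1,\dots,x_\nu),\qquad L:=\hat\sigma\sqrt{kn}+4k^2w .
$$
Apply Lemma 4.1 on $[x_n,x_n+L]$. Inequality (2.4), applied to $P-1/(2\nu)$, gives $|P'|\le k^2/(\nu L)$ on this interval. Since $2k\sqrt{w/L}\le1$, inequality (2.5) gives $|P'|\le2k^2/(\nu L)$ on $[x_1,x_n]$.

The weights $P(z_i)$ are non-negative and sum to one, and $u_j\ge\bar y$. Therefore
$$
\hat\rho(z)+\bar y\le-\sum_{i\le\nu}\big(P(y_i)-P(\bar y)\big)(y_i-\bar y)\le\frac{2k^2}{\nu L}\,n\hat\sigma^2\le\frac{4k^2\hat\sigma^2}L .
$$

Let $a$ be a non-increasing weight vector at $x$. Then $a_i\le1/\nu$ for $i>\nu$, so
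$$
\hat\rho(x)\le\hat\rho(z)+\langle a,z-x\rangle\le\hat\rho(z)+m(L+w)/\nu .
$$
Also $\bar x-\bar y\le mw/n$. Adding these bounds gives
$$
\hat\rho(x)+\bar x\le\frac{4k^2\hat\sigma^2}L+\frac{4k}n(L+2w).
$$
Substituting the value of $L$ proves the claim. □

For larger $k$, the same lemma limits the accuracy of the estimator. Define
$$
\Delta_\alpha(\hat\rho):=\sup_{x\in[-1,1]^n}\big|\hat\rho(x)-\widehat{\mathrm{ES}}_\alpha(x)\big| .
$$

**Theorem 4.3 (Lower bound for ES).** *Let $\alpha\in(0,1)$, $\beta:=\min(\alpha,1-\alpha)$ and $1\le k\le\beta n/32$. Every $\hat\rho\in\mathcal C_{n,k}$ satisfies*
$$
\Delta_\alpha(\hat\rho)\ge c_\alpha\min\big\{1,\sqrt{n/k^3}\big\}.
$$

*Proof.* Write $\Delta=\Delta_\alpha(\hat\rho)$, and set
$$
m:=k+1,\quad q:=\lceil\alpha n\rceil,\quad r:=\lfloor\beta n/4\rfloor,\quad L:=\frac nm,\quad h:=\min\Big\{\frac12,\frac{\sqrt L}{16k}\Big\}.
$$
Then $r\ge\beta n/5$, $m+1\le r/2$ and $L\ge1$. Let $y\in\mathbb R^{n-m}$ consist of

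- $q-r\ge\alpha n/2$ entries equal to $-1$;
- $r$ entries equal to $-h$ and $r$ entries equal to $h$;
- $n-m-q-r\ge\beta n/2$ entries equal to $1$.

Lemma 4.1 on $[-1,L]$ gives $z=(y,u)$ and $P$. Put $x_i:=\min(z_i,1)$, and obtain $v$ from $x$ by replacing the $2r$ entries $\pm h$ of $y$ with zeros. Both $x$ and $v$ lie in $[-1,1]^n$.

*Upper bound at $z$.* We have $0\le P\le2/(\alpha n)$ on $[-1,L]$. For $|t|\le1/2$ we have $(t+1)(L-t)\ge L/4$. So (2.4), applied to $P-1/(\alpha n)$, gives $|P'(t)|\le2k/(\alpha n\sqrt L)$ for such $t$. Hence $P(-h)-P(h)\le1/(4\alpha n)$. With $a_i:=P(z_i)$,
$$
\hat\rho(z)\le-\langle a,x\rangle=-\langle a,v\rangle+rh\big(P(-h)-P(h)\big)\le\widehat{\mathrm{ES}}_\alpha(v)+\Delta+\frac{rh}{4\alpha n}.
\tag{4.1}
$$

*Lower bound at $z$.* Take a weight vector $b$ at $x$ that has a common value $\gamma$ on the entries equal to $1$. Let $x'$ be $x$ with those entries replaced by zeros. Since $x$ has at least $q$ negative entries, $x$ and $x'$ have the same empirical ES. Therefore
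$$
\gamma\beta n/2\le\langle b,x-x'\rangle\le\hat\rho(x')-\hat\rho(x)\le2\Delta .
$$
The vector $z-x$ is supported on at most $m$ of those entries and is bounded by $L$. So
$$
\hat\rho(z)\ge\hat\rho(x)-\gamma mL\ge\widehat{\mathrm{ES}}_\alpha(x)-\Delta-4\Delta/\beta .
\tag{4.2}
$$

*Comparison of $x$ and $v$.* The number $d$ of negative entries of $v$ lies in $[q-r,q-r+m]$, so $r/2\le\alpha n-d\le r$. One maximizer for $v$ in (2.3) puts mass $1/(\alpha n)$ on each negative entry and spreads the rest evenly over the $r$ positions where $y_i=-h$. Using this vector for $x$ gives
$$
\widehat{\mathrm{ES}}_\alpha(x)\ge\widehat{\mathrm{ES}}_\alpha(v)+\frac{rh}{2\alpha n}.
$$
Together with (4.1) and (4.2), this yields $(2+4/\beta)\Delta\ge rh/(4\alpha n)\ge\beta h/20$. Finally, $h\ge\frac1{23}\min\{1,\sqrt{n/k^3}\}$. □

## 5. A matching construction

We begin with a Jackson-type approximation. Let $T_N$ be the Chebyshev polynomial of degree $N$.

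**Lemma 5.1 (Convex approximation of a kink).** *Let $y_0\in[N^{-2},1/2]$ be a zero of $T_N(1-2y)$, and put $\delta:=128\sqrt{y_0}/N$. There are a random variable $S$ with a density on $[0,1]$ and $\mathbb E|S-y_0|\le\delta$, and a polynomial $Q$ of degree at most $4N$, such that:*

1. *$Q$ is convex on $\mathbb R$ and $Q(1)=Q'(1)=0$;*
2. *$Q(y)\ge\mathbb E(S-y)_+$ on $\mathbb R$, with equality on $[0,1]$.*

*Proof.* Put $h:=\sqrt{y_0}/(2N)\le y_0/2$, and consider the polynomial
$$
g(y):=\Big(\frac{h\,T_N(1-2y)}{y-y_0}\Big)^4 .
$$
On $[0,1]$ we have $|T_N(1-2y)|=|\sin(\vartheta(y)-\vartheta(y_0))|$, where $\vartheta(y):=2N\arcsin\sqrt y$.

If $|y-y_0|\le h$, then $y(1-y)\in[3y_0/8,3y_0/2]$, so $2/5\le h\vartheta'(y)\le1$. Hence $4^{-4}\le g\le1$ on this interval. Elsewhere on $[0,1]$ we have $g(y)\le h^4/(y-y_0)^4$. It follows that
$$
\int_0^1g\ge\frac h{128},\qquad\int_0^1|y-y_0|\,g(y)\,dy\le2h^2 .
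$$
Let $J:=g/\int_0^1g$, let $S$ have density $J$ on $[0,1]$, and set $Q(y):=\int_y^1(s-y)J(s)\,ds$. Then $\mathbb E|S-y_0|\le256h=\delta$. Both properties follow from $J\ge0$ on $\mathbb R$. □

**Theorem 5.2 (Coherent ES estimator from $k$ moments).** *For all $1\le k\le n$ and $\alpha\in(0,1]$, there is $\hat\rho\in\mathcal C_{n,k}$ such that*
$$
\big|\hat\rho(x)-\widehat{\mathrm{ES}}_\alpha(x)\big|\le\frac C\alpha\sqrt{\frac n{k^3}}\;w(x),\qquad x\in\mathbb R^n .
$$

*Proof.* Let $C_0$ be a large absolute constant. If $k^3<C_0n$, then $-\bar x$ works by (2.1). So assume that $k^3\ge C_0n$. Then $k^2\ge C_0$ and $n\le k^3$. In particular, fixed powers of $n$ are negligible against exponentials in $k$.

Put $N:=\lfloor k/30\rfloor$. For large $C_0$ we have $N^2\ge1800n/k$. The zeros of $T_N(1-2y)$ are $\sin^2\frac{(2j-1)\pi}{4N}$ for $1\le j\le N$. The smallest is below $N^{-2}$, the largest is at least $1/2$, and consecutive ratios are at most $9$. Hence there is a zero $y_0=1/L$ with
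$$
200\le200n/k\le L\le1800n/k\le N^2 .
$$
Set $\varepsilon:=129\sqrt L/N$. Then $1/k\le\varepsilon\le C\sqrt{n/k^3}$, and $\varepsilon\le1/3$ for large $C_0$.

*Step 1: a rational loss function.* With $Q$ from Lemma 5.1, define
$$
\ell_0(t):=\frac{L(t+L)}{L-1}\,Q\Big(\frac{t+1}{t+L}\Big),\qquad
\ell(t):=\ell_0(t)+\Big(\frac{3L}{4(t+L)}\Big)^N .
$$
Since $Q$ has a double zero at $1$, both functions are polynomials in $1/(t+L)$ without constant term. On $(-L,\infty)$ they are non-negative and convex, because $\ell_0$ is a multiple of the perspective of $Q$ composed with an affine map. They vanish at infinity, so they are also non-increasing there.

For $t>-L$ we have the identity
$$
\frac{L(t+L)}{L-1}\Big(y_0-\frac{t+1}{t+L}\Big)_+=t_- .
$$
Moreover, $\delta L^2/(L-1)\le\varepsilon$. Using Lemma 5.1 for $t\le0$ and $0\le\ell_0(t)\le\ell_0(0)$ for $t\ge0$, we obtain
$$
\ell(t)\ge t_--\varepsilon\quad(t>-L),\qquad
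\ell(t)\le t_-+\varepsilon+(4/5)^N\quad(t\ge-1),\qquad
\ell(-L/2)\ge(3/2)^N .
\tag{5.1}
$$

On the complex annulus $L/8\le|\omega+L|\le3L/8$, the point $y=(\omega+1)/(\omega+L)$ satisfies $|1-2y|\le17$. Since $0\le Q\le1$ on $[0,1]$, inequality (2.6) gives $|\ell|\le L\,35^{4N}\le Le^{k/2}$ on the annulus. By Cauchy's estimate,
$$
|\ell'|\le8e^{k/2}\quad\text{on the circle }\Gamma:=\{|\omega+L|=L/4\}.
\tag{5.2}
$$

*Step 2: recovering the average of $\ell$ from $k$ moments.* Let
$$
U:=\Big\{v\in\mathbb R^n:\ \min_i v_i\ge-L/2,\ \sum_i|v_i|\le6n\Big\},
$$
and let $U'$ consist of the vectors in $\mathbb C^n$ within sup-norm distance $1$ of $U$. Write $c_j$ for the elementary symmetric polynomials, and define
$$
\Pi(\omega):=\prod_{i=1}^n\Big(1-\frac{v_i}\omega\Big)=\sum_{j=0}^n\frac{c_j(v)}{(-\omega)^j},\qquad
\Pi_k(\omega):=\sum_{j=0}^k\frac{c_j(v)}{(-\omega)^j}.
$$

Let $v\in U'$ and $\omega\in\Gamma$. Then $|\omega|\ge L/2$ and $|\omega-v_i|\ge L/8$. Also $\xi:=\sum_i|v_i|/L\le7n/L\le k/23$. Therefore
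$$
|\Pi|^{-1}\le\prod_i\Big(1+\frac{8|v_i|}L\Big)\le e^{8\xi},\qquad
|\Pi-\Pi_k|\le\sum_{j>k}\frac{(2\xi)^j}{j!}\le e^{-2k+2e^2\xi}\le e^{-2k+15\xi}.
$$
Thus $|\Pi_k/\Pi-1|\le e^{-k}$ on $\Gamma$.

For $t$ outside $\Gamma$, Cauchy's formula reads $\ell(t)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\ell(\omega)}{t-\omega}\,d\omega$. Since $\Pi'/\Pi=\sum_i\big(\frac1{\omega-v_i}-\frac1\omega\big)$, it gives
$$
\overline{\ell(v)}=\ell(0)-\frac1{2\pi\mathrm i\,n}\oint_\Gamma\ell\,\frac{\Pi'}{\Pi}\,d\omega .
$$
Define $\Phi(v)$ by the same formula with $\Pi_k$ in place of $\Pi$. It is real on $U$. By Newton's identities it depends only on $p(v)$. Integration by parts gives
$$
R(v):=\Phi(v)-\overline{\ell(v)}=\frac1{2\pi\mathrm i\,n}\oint_\Gamma\ell'\,\log\frac{\Pi_k}{\Pi}\,d\omega ,
$$
with the principal branch of the logarithm. The function $R$ is holomorphic near $U'$. By (5.2), for large $C_0$,
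$$
|R|\le\frac{4L}n\,e^{-k/2}\le\tau:=e^{-k/2}\quad\text{on }U'.
$$

By Cauchy's estimates, all second partial derivatives of $R$ are bounded by $2\tau$ on $U$. So its Hessian has operator norm at most $2n\tau$. Consequently,
$$
H(v):=\Phi(v)+n\tau\sum_i v_i^2+\tau+\varepsilon
$$
is continuous and convex on $U$, and it depends only on $p(v)$. It satisfies
$$
0\le H(v)-\overline{\ell(v)}-\varepsilon\le38n^3\tau .
$$
For large $C_0$ we have $(4/5)^N+38n^3\tau\le\varepsilon$ and $(3/2)^N>2n$. Hence (5.1) gives, for $v\in U$,
$$
H(v)\ge\overline{v_-};\qquad
H(v)\le\overline{v_-}+3\varepsilon\ \text{ if }\min v\ge-1;\qquad
H(v)>2\ \text{ if }\min v=-L/2 .
\tag{5.3}
$$

*Step 3: a convex domain determined by the moments.* Let
$$
K:=\{v\in U:\ \bar v\le1,\ H(v)\le2\}.
$$
This set is convex and invariant under permutations. By (5.3), it contains $[-1,1]^n$ and the vectors $ne_i$. If $v\in K$, then $\min v>-L/2$ and $\sum_i|v_i|=n(\bar v+2\overline{v_-})\le5n$. So $K\subset\operatorname{int}U$.

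Let $V$ be the sorted part of a moment class that meets $K$. Both $\bar v$ and $H(v)$ are constant on $V\cap U$, so
$$
V\cap U=V\cap K=V\cap\operatorname{int}U .
$$
This set is non-empty, closed and open in $V$. Theorem 2.1 gives $V\subset K$. Thus $K$ is a union of moment classes.

*Step 4: the estimator.* Define
$$
\hat\rho_0(x):=\inf\Big\{t+\frac s\alpha H\Big(\frac{x+t}s\Big):\ t\in\mathbb R,\ s>0,\ \frac{x+t}s\in K\Big\}.
\tag{5.4}
$$
With $\lambda:=3\varepsilon/\alpha$, we have
$$
\widehat{\mathrm{ES}}_\alpha(x)\le\hat\rho_0(x)\le\widehat{\mathrm{ES}}_\alpha(x)+\lambda w(x).
\tag{5.5}
$$
The lower bound follows from (2.3) and (5.3). For the upper bound, take the minimizer $t$ from (2.3) and let $s\downarrow w(x)$, so that $(x+t)/s\in[-1,1]^n$.

The map $\hat\rho_0$ satisfies (E2) and (E3). Adding admissible pairs $(t,s)$ and using the convexity of $H$ and $K$ proves (E4). The map $x\mapsto(x+t)/s$ sends moment classes to moment classes, so by Step 3 the value $\hat\rho_0(x)$ depends only on $p(x)$.

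Taking $t=0$ and $s=1/n$ gives $\hat\rho_0(e_i)\le\lambda/n$. Hence
$$
\hat\rho(x):=\frac{\hat\rho_0(x)-\lambda\bar x}{1+\lambda}
$$
satisfies (E2)–(E4) and $\hat\rho(e_i)\le0$. It therefore belongs to $\mathcal C_{n,k}$. Finally, $(1+\lambda)(\hat\rho-\widehat{\mathrm{ES}}_\alpha)$ is the difference of $\hat\rho_0-\widehat{\mathrm{ES}}_\alpha$ and $\lambda(\widehat{\mathrm{ES}}_\alpha+\bar x)$. By (5.5) and (2.1), both lie in $[0,\lambda w(x)]$. □

Neither monotonicity nor subadditivity causes the loss on its own.

**Proposition 5.3 (Dropping one axiom).** *Let $1\le k\le n$ and $\alpha\in(0,1)$. There are two functions of $p(x)$, one satisfying (E2)–(E4) and the other (E1)–(E3), that differ from $\widehat{\mathrm{ES}}_\alpha(x)$ by at most $Cw(x)/(\alpha k)$ for all $x\in\mathbb R^n$.*

*Proof.* For $k<32$, use $-\bar x$. Otherwise apply Lemma 5.1 with $y_0=1/2$ and the largest odd $N\le k/8$. Put $Z:=2S-1$, $q(t):=2Q(\frac{t+1}2)$ and $\varepsilon:=2\delta\le C/k$. Then $\mathbb E|Z|\le\varepsilon$, and $q(t)\ge\mathbb E(Z-t)_+$ with equality on $[-1,1]$. Formula (5.4) with $K=\mathbb R^n$ and $H(v)=\overline{q(v)}+\varepsilon$ gives the first function.

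For the second, write $y\preceq x$ if $\overline{f(y)}\ge\overline{f(x)}$ for every polynomial $f$ of degree at most $k$ that is non-increasing on $\mathbb R$. Set
$$
\tilde\rho(x):=\inf\big\{\widehat{\mathrm{ES}}_\alpha(y)+4\varepsilon w(y)/\alpha:\ y\preceq x\big\}.
$$
This depends only on $p(x)$. The relation $\preceq$ is transitive, extends the coordinatewise order and is invariant under increasing affine maps. So (E1)–(E3) follow once the error bound is proved. Taking $y=x$ gives the upper bound. For the lower bound, we show that $y\preceq x$ implies
$$
\widehat{\mathrm{ES}}_\alpha(x)\le\widehat{\mathrm{ES}}_\alpha(y)+4\varepsilon W/\alpha,\qquad W:=w(x)+w(y).
$$

This is clear if $\max y\le\min x$. Otherwise $\bar y\le\bar x$ shows that the two ranges overlap and that $W>0$. The polynomial $g(t):=\int_t^1q'(s)^2\,ds$ is non-increasing and has degree at most $k$. On $[-1,1]$ it equals $\mathbb E(\min(Z,Z')-t)_+$, where $Z'$ is an independent copy of $Z$. Hence $|g(t)-t_-|\le2\varepsilon$ there.

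Let $t$ be the minimizer for $y$ in (2.3). Both $(x+t)/W$ and $(y+t)/W$ lie in $[-1,1]^n$. Testing $y\preceq x$ with $g((\cdot+t)/W)$ gives $\overline{(x+t)_-}\le\overline{(y+t)_-}+4\varepsilon W$. Now apply (2.3). □

## 6. Consistency and minimax rates for i.i.d. samples

Let $X_1,X_2,\dots$ be i.i.d. copies of $X$, and put $\mathbf X_n:=(X_1,\dots,X_n)$. A sequence $(\hat\rho_n)$ is *consistent* for $\rho$ on $L^\infty$ if $\hat\rho_n(\mathbf X_n)\to\rho(X)$ in probability for every $X\in L^\infty$. It is *strongly consistent* if the convergence is almost sure. Throughout, $1\le k_n\le n$.

**Corollary 6.1 (Collapse to the expected loss).** *Let $\hat\rho_n\in\mathcal C_{n,k_n}$. Suppose that either $(k_n)$ is bounded and $X\in L^1$, or $k_n^3/n\to0$ and $X\in L^\infty$. Then $\hat\rho_n(\mathbf X_n)\to-\mathbb EX$ almost surely.*

*Proof.* Apply Theorem 4.2 and the strong law of large numbers. In the first case, use $\max_{i\le n}|X_i|/n\to0$ almost surely, together with $\hat\sigma(\mathbf X_n)^2\le\overline{|\mathbf X_n|}\,\max_{i\le n}|X_i|$. □

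To transfer Theorem 4.3 to random samples, we use a comparison. Let $\hat\rho$ be a law-invariant CRE, $x\in[-1,1]^n$ and $\delta>0$. Let $G$ be the distribution function of a finitely supported law on $[-1,1]$ such that
$$
G\ge\min(F_x+\delta,1)\quad\text{on }[-1,1].
\tag{6.1}
$$
Suppose that $y$ has entries in the support of $G$ and that $\|F_y-G\|_\infty\le\delta$. Then $F_y\ge F_x$, so the order statistics of $y$ are at most those of $x$. By (E1) and (2.2),
$$
\hat\rho(x)-\widehat{\mathrm{ES}}_\alpha(x)\le|\hat\rho(y)-\mathrm{ES}_\alpha(G)|+\alpha^{-1}\textstyle\int|G-F_x| .
\tag{6.2}
$$
If instead $G\le(F_x-\delta)_+$ on $[-1,1)$, the same bound holds for $\widehat{\mathrm{ES}}_\alpha(x)-\hat\rho(x)$.

We also use the Dvoretzky–Kiefer–Wolfowitz inequality in the form given by Massart (1990). For an i.i.d. sample $\mathbf Y_n$ from any law $G$,
$$
\mathbb P\big(\|F_{\mathbf Y_n}-G\|_\infty>\delta\big)\le2e^{-2n\delta^2}.
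\tag{6.3}
$$

**Theorem 6.2 (Minimax rate).** *Let $\alpha\in(0,1)$ and $\mathcal R(\hat\rho):=\sup_{|X|\le1}\mathbb E|\hat\rho(\mathbf X_n)-\mathrm{ES}_\alpha(X)|$. For all $1\le k\le n$,*
$$
c_\alpha r_{n,k}\le\inf_{\hat\rho\in\mathcal C_{n,k}}\mathcal R(\hat\rho)\le C_\alpha r_{n,k},\qquad r_{n,k}:=\min\big\{1,\ n^{-1/2}+\sqrt{n/k^3}\big\}.
$$

*Proof.* Every CRE has $\mathcal R\le2$. Since $\mathbb E|F_{\mathbf X_n}(t)-F_X(t)|\le1/(2\sqrt n)$, inequality (2.2) gives
$$
\mathcal R(\hat\rho)\le\Delta_\alpha(\hat\rho)+1/(\alpha\sqrt n).
$$
Theorem 5.2 now gives the upper bound.

For the lower bound, consider the two laws on $\{-1,0\}$ with masses $\alpha/2$ and $\alpha(1+n^{-1/2})/2$ at $-1$. Their ES values differ by $1/(2\sqrt n)$. The Kullback–Leibler divergence of the second $n$-fold product from the first is at most $1$. Le Cam's two-point method (Tsybakov, 2009, Chapter 2) gives $\mathcal R(\hat\rho)\ge c/\sqrt n$ for every estimator. This suffices if $k>\beta n/32$, with $\beta$ as in Theorem 4.3.

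Otherwise fix $x\in[-1,1]^n$, put $\delta=n^{-1/2}$, and choose $G$ with equality in (6.1). Then $\int|G-F_x|\le2\delta$. By (6.3), inequality (6.2) holds for $y=\mathbf Y_n$ with probability at least $1/2$. Taking expectations, and arguing in the same way for the opposite sign, we obtain
$$
\Delta_\alpha(\hat\rho)\le2\mathcal R(\hat\rho)+\frac2{\alpha\sqrt n}\le C_\alpha\mathcal R(\hat\rho).
$$
Theorem 4.3 completes the proof. □

The cube-root threshold persists when no uniformity over laws is required.

**Theorem 6.3 (Consistency threshold).** *Fix $\alpha\in(0,1)$. The following conditions are equivalent.*

1. *$k_n^3/n\to\infty$.*
2. *Every law-invariant coherent risk measure $\rho:L^\infty\to\mathbb R$ has a strongly consistent sequence $\hat\rho_n\in\mathcal C_{n,k_n}$.*
3. *Some sequence $\hat\rho_n\in\mathcal C_{n,k_n}$ is consistent for $\mathrm{ES}_\alpha$ on $L^\infty$.*

*Proof.* (1)⇒(2). By Kusuoka (2001) and Jouini et al. (2006), there is a set $\mathcal K$ of probability measures on $(0,1]$ such that
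$$
\rho(X)=\sup_{\mu\in\mathcal K}\int\mathrm{ES}_u(X)\,\mu(du).
$$
We keep the levels away from zero, as in Kania (2026, Theorem E). Choose positive integers $m_n\to\infty$ with $m_n\le n^{1/4}$ and $m_n\sqrt{n/k_n^3}\to0$. Let $\rho_n$ be given by the formula above, with $\mathrm{ES}_u$ replaced by $\mathrm{ES}_{\lceil m_nu\rceil/m_n}$.

For bounded $X$, the function $u\mapsto\mathrm{ES}_u(X)$ is bounded, continuous and non-increasing. Hence $\rho_n(X)\le\rho(X)$, and dominated convergence for each $\mu$ gives $\rho_n(X)\to\rho(X)$.

Define $\hat\rho_n$ by replacing each of the finitely many expected shortfalls in $\rho_n$ with its estimator from Theorem 5.2. The class $\mathcal C_{n,k_n}$ is closed under convex combinations and suprema, so it contains $\hat\rho_n$. By (2.2),
$$
|\hat\rho_n(\mathbf X_n)-\rho_n(X)|\le2m_n\|X\|_\infty\Big(C\sqrt{n/k_n^3}+\|F_{\mathbf X_n}-F_X\|_\infty\Big).
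$$
The right-hand side tends to zero almost surely, by (6.3) and the Borel–Cantelli lemma.

(2)⇒(3) is immediate.

(3)⇒(1). Let $1/\delta$ be a positive integer. Let $\mathcal G$ be the finite set of laws on $\delta\mathbb Z\cap[-1,1]$ whose masses are multiples of $\delta$. By consistency and (6.3), for all large $n$ each $G\in\mathcal G$ has a sample $y$, with entries in its support, such that
$$
\|F_y-G\|_\infty\le\delta\qquad\text{and}\qquad|\hat\rho_n(y)-\mathrm{ES}_\alpha(G)|\le\delta .
$$

Given $x\in[-1,1]^n$, round its entries down to $\delta\mathbb Z$. Add $\delta$ to the resulting distribution function on $[-1,1]$, round its values up to $\delta\mathbb Z$, and cap them at $1$. This produces $G\in\mathcal G$ satisfying (6.1) and $\int|G-F_x|\le5\delta$. The opposite rounding handles the opposite sign.

By (6.2), $\Delta_\alpha(\hat\rho_n)\le\delta+5\delta/\alpha$ for large $n$. Hence $\Delta_\alpha(\hat\rho_n)\to0$. If $k_n^3/n$ were bounded along a subsequence, Theorem 4.3 would eventually apply along it and give a contradiction. □

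**Example 6.4 (Normal and NIG positions).** Suppose that $\mathbb Ee^{a|X|}<\infty$ for some $a>0$. This holds for the normal and normal-inverse Gaussian laws in the numerical study of Aichele et al. (2025). Then $w(\mathbf X_n)=O(\log n)$ and $\hat\sigma(\mathbf X_n)=O(1)$ almost surely.

If $k_n^3\log n/n\to0$, Theorem 4.2 shows that every sequence in $\mathcal C_{n,k_n}$ converges almost surely to $-\mathbb EX$, even one designed for this particular law. If $k_n^3/(n\log^2n)\to\infty$, the estimators of Theorem 5.2 converge almost surely to $\mathrm{ES}_\alpha(X)$, because the empirical estimator does. So the threshold is again $n^{1/3}$, up to logarithmic factors. □

## 7. Concluding remarks

For estimators built from averages of smooth functions, coherence is a constraint on the number of averages. With a bounded number, the estimate converges to the expected loss of every integrable position. For positions in a fixed bounded interval, ES can be estimated consistently exactly when the number grows faster than $n^{1/3}$, and at the root-$n$ rate exactly when it is at least of order $n^{2/3}$.

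The proofs explain the exponent. A sample may contain $k+1$ gains of size up to $L\approx n/k$, and the axioms must hold for that sample too. They force the weight polynomial to be $O(1/n)$ on an interval of length $L$. Near the losses, such a polynomial cannot resolve distances much smaller than $\sqrt L/k\approx\sqrt{n/k^3}$.

The results concern orders of magnitude. Our constants are not optimized, and apart from Example 3.2 the bounds are not meant for numerical use at $n=250$. Likelihood fits that do not factor through a small number of fixed averages, such as Student's $t$ and generalized Pareto fits, lie outside the class studied here. We have not determined the consistency threshold on $L^p$ for finite $p$.
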